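# Deep Softmax Transformers Generalize to the Span, Then Specialize: A Symmetry Perspective on Out-of-Distribution In-Context Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** One layer of linear attention, pre-trained on a union of task subspaces, can learn in context on their entire span, and experiments show the same for GPT-2. Optimality cannot explain this for an expressive model, because the Bayes-optimal predictor fails between the subspaces. We prove that training produces it. We study softmax transformers of any depth, with several heads, MLPs and normalization, trained in all layers by gradient flow from small random weights. If the subspaces are balanced, then through the loss plateau and for a long time afterwards, training on the union gives asymptotically the same weights as training on the span. The test risk at every angle therefore equals the training risk. Without normalization and with long prompts, this risk approaches the noise level, while task components outside the span are not learned. Finally, we prove that the effect is transient: under arbitrarily weak gradient noise, one training run first solves every unit task in the span and later fails between the subspaces.

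## 1 Introduction

Transformers can solve a new task from a few examples in their prompt, an ability called in-context learning (ICL) [GTLV22]. A central question is how far this ability extends beyond the pre-training tasks.

Kwon et al. [KXY+25] proposed a geometric answer: ICL generalizes out of distribution (OOD) to the *span* of the pre-training tasks, and no further. They proved this for the optimal single-layer linear attention model and observed it in GPT-2. Their argument rests on the fact that the loss of one linear layer depends only on the covariance of the tasks. A deep model can distinguish a union of subspaces from its span, and with noisy labels it lowers its loss by doing so. Indeed, Goddard et al. [GSNS25] pointed out that transformers which generalize OOD must be failing to fit the Bayes-optimal predictor. It has remained unclear why a deep transformer should generalize to the span at all.

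We show that training gives the transformer more symmetry than its data has. A balanced union of subspaces is preserved by few rotations of its span, but the trained network is invariant under all of them. Our contributions are as follows.

- **Training on a Union Is Training on the Span.** For any depth and prompt length, the two distributions give asymptotically the same trajectory, well past the loss plateau (Theorem 1). This also covers finite task sets, feature shifts and some nonlinear function classes.
- **Near-Optimal Risk on the Span, and No Generalization Beyond It.** With long prompts, training from random weights brings the test risk on the span close to the noise level (Theorem 2). Outside the span, the excess risk is at least the squared distance to it (Theorem 3).
- **OOD Generalization Is Transient.** If noisy training continues, the same network loses this ability (Theorem 4).

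## 2 Problem Setup

### 2.1 Preliminaries

**Notation.** For a subspace $S\subseteq\mathbb R^d$, let $P_S$ and $P_\perp$ be the projections onto $S$ and $S^\perp$. Let $O(S)$ be the group of orthogonal maps that fix $S^\perp$ pointwise. The norm of a collection of weights is the Euclidean norm of all its entries.

**ICL Setup.** A prompt $Z$ consists of pairs $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i\in[n+1]$, where $n\ge2$. The last label is hidden and must be predicted. A model $g_W$ has risk
$$\mathcal L(W;\mathcal P)=\mathbb E_{Z\sim\mathcal P}\big(y_{n+1}-g_W(Z)\big)^2 .$$
All prompt distributions have finite moments of every order. For orthogonal $R$, the prompt $RZ$ has features $Rx_i$ and the same labels, and $R\mathcal P$ is its law.

In *linear regression*, $x_i\sim\mathcal N(0,I_d)$ and $y_i=w^\top x_i+\eta_i$ with $\eta_i\sim\mathcal N(0,\sigma^2)$. Rotating such a prompt by $R$ replaces the task $w$ by $Rw$. We write $\mathcal L(W;\tilde w)$ for the risk on a fixed task $\tilde w$.

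### 2.2 Deep Softmax Transformers

The input tokens are $h_i=(x_i,y_i,p_i)\in\mathbb R^{d+1+s}$, with the query's label set to zero. The $p_i\in\mathbb R^s$ are fixed positional encodings. Write $\hat h=h/\sqrt{1+\kappa\|h\|^2}$, where $\kappa>0$ gives RMS normalization and $\kappa=0$ gives none. Each of the $L$ layers has its own weights and applies
$$h_i\leftarrow h_i+\sum_{a=1}^H V_a\sum_{j\in\mathcal A_i}\operatorname{softmax}_j\big(\hat h_i^\top Q_a\hat h_j\big)\hat h_j,\qquad\text{then}\qquad h_i\leftarrow h_i+B_2\,\varphi(B_1\hat h_i+b).\tag{1}$$
We assume $LH\ge2$. The MLP has $m$ hidden units, and $\varphi$ is smooth with polynomially bounded derivatives of all orders. The masks $\mathcal A_i\subseteq[n]$ are arbitrary, for example causal, except that $\mathcal A_{n+1}=[n]$. The prediction is $g_W(Z)=e^\top h_{n+1}$, where $e$ is the unit vector of the label coordinate.

**Training.** Every entry of every $V_a,Q_a,B_1,B_2,b$ is trained on $\mathcal L_\lambda(W)=\mathcal L(W;\mathcal P)+\frac\lambda2\|W\|^2$:
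$$W(t)=\zeta(t)-\int_0^t\nabla\mathcal L_\lambda(W(t'))\,dt',\qquad \zeta(t)=\alpha\big(\xi+\tau\beta(t)\big).\tag{2}$$
Here $\xi$ is a standard Gaussian vector and $\beta$ is an independent Brownian motion, so the initial weights are iid $\mathcal N(0,\alpha^2)$. The choice $\tau=0$ is gradient flow, and $\tau=1$ is noisy gradient flow. Results hold for both unless stated otherwise. *With high probability* means with probability tending to one as $\alpha\to0$, all else being fixed.

### 2.3 Case Study: Does a Perfect Fit Imply Generalization to the Span?

Consider linear regression with $\kappa=0$ and $p_i=0$. As $n\to\infty$, a head adds $V\Gamma Q^\top h_i$ to token $i$, where $\Gamma$ is the token covariance (Lemma 10).

Take unit vectors $u_1,u_2$ in two orthogonal training subspaces. A first-layer head can write $(w^\top u_1)(u_2^\top x_i)$ to a spare coordinate. For any constant $C$, two second-layer heads can then output
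$$w^\top x_{n+1}+C\,(w^\top u_1)(w^\top u_2)\,u_2^\top x_{n+1}.$$
This predictor is exact on both subspaces and arbitrarily bad between them. So from depth two on, an explanation has to involve the training algorithm.

### 2.4 Balanced Pre-training Distributions

Let $\hat x_i,\hat y_i$ be the feature and label parts of the normalized input tokens. Let $\chi\in\mathbb R^d$ be the empirical covariance of $\hat x_j$ and $\hat y_j$ over $j\in[n]$, and define
$$M=\mathbb E\big[y_{n+1}\,\hat x_{n+1}\,\chi^\top\big].$$

**Assumption 1.** The training law $\mathcal P$ is unchanged by negating any one pair $(x_i,y_i)$, and by negating all labels. Moreover, $0<\lambda<2\|M\|_F$.

For small $\lambda$, this holds in linear regression whenever $w$ is not identically zero and $w,-w$ have the same law (Appendix A.1). The loss starts on a plateau, whose length we will show to be asymptotically
$$T_\alpha=\frac{\log(1/\alpha)}{\mu},\qquad \mu=2\|M\|_F-\lambda .$$

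**Definition (Balance).** Let $\dim S=k\ge2$. The law $\mathcal P$ is *balanced on $S$ with base $\mathcal P_0$* if it is the law of $RZ_0$, where $Z_0\sim\mathcal P_0$ and $R\in O(S)$ is an independent random matrix whose entries have the same first and second joint moments as under Haar measure. We write $\overline{\mathcal P}$ for the law obtained when $R$ is Haar distributed.

The following examples are verified in Appendix A.1.

1. **Union of subspaces.** The training distribution of [KXY+25] is $w\sim\frac1K\sum_{j=1}^K\mathcal N(0,U_jU_j^\top+\epsilon I)$, where $\epsilon\ge0$ and the $U_j\in\mathbb R^{d\times r}$ are orthonormal bases of mutually orthogonal subspaces. It is balanced on their span, with the first component as base. Each of their test distributions, built on $\sum_ja_jU_j$ with $\sum_ja_j^2=1$, has the form $R\mathcal P_0$.
2. **Tight frames.** Any symmetric law of unit tasks with $\mathbb E[ww^\top]=P_S/k$ is balanced, with a single task as base. The subspaces need not be orthogonal, and the $2k$ signed vectors of an orthonormal basis suffice. Here $R\mathcal P_0$ ranges over all unit tasks in $S$.
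3. **Feature shifts and nonlinear tasks.** In Example 1, the features rather than the task may come from the $j$-th component. Alternatively, the labels may be $f(U_j^\top x_i)+\eta_i$ for a random odd function $f$ whose law is invariant under signed permutations of its inputs.

## 3 Main Results

### 3.1 Training on a Union of Subspaces Is Training on Its Span

> **Theorem 1 (Test Risk Under Balanced Pre-training).** Let $\mathcal P$ satisfy Assumption 1 and be balanced on $S$ with base $\mathcal P_0$. There are $c,c'>0$ such that, with high probability, the following hold for all $t\le(1+c)T_\alpha$.
>
> (a) Every rotated test risk matches the training risk:
> $$\sup_{R\in O(S)}\big|\mathcal L(W(t);R\mathcal P_0)-\mathcal L(W(t);\mathcal P)\big|\le\alpha^c .$$
>
> (b) If $\overline W(t)$ is trained on $\overline{\mathcal P}$ with the same $\zeta$, then $\|W(t)-\overline W(t)\|\le\alpha^c$.
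>
> (c) If $t\ge(1+c/2)T_\alpha$, the plateau has ended: $\mathcal L(W(t);\mathcal P)\le\mathcal L(0;\mathcal P)-c'$.

The period covered after the plateau grows without bound as $\alpha\to0$. Whatever algorithm the network learns in that period, it performs equally well on every $U_1\cos\theta+U_2\sin\theta$. Balance cannot be dropped from the theorem (Proposition 5).

We give the intuition here and defer the proof to Appendix B.2. Call the weights *symmetric* if they are fixed by $O(S)$. Each weight matrix has at most two feature indices, so a rotation acts on the weights by polynomials of degree at most two. At symmetric weights, the gradient therefore sees only two moments of $R$, however nonlinear the network is. It cannot tell $\mathcal P$ from $\overline{\mathcal P}$.

Random weights are not symmetric, but the plateau makes them nearly so. Ignoring weight decay, the fastest symmetric direction grows at rate $2\|M\|_F$. Every direction that breaks the symmetry is slower by a factor of at least $\sqrt k$. When the network leaves the plateau, its asymmetric part is still a positive power of $\alpha$.

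### 3.2 Transformers Reach Near-Optimal Risk on the Span

We next show that the common risk in Theorem 1 becomes small. Call the transformer *unnormalized* if $\kappa=0$, $p_i=0$, $\varphi(0)=0$, and every $\mathcal A_i$ contains $[n]\setminus\{i\}$.

> **Theorem 2 (Learning the Span).** Consider an unnormalized transformer and linear regression with a symmetric task law on $S$. Suppose that the prompt law is balanced on $S$ for every $n$. Let $\nu=\mathbb E\|w\|^2>0$ and $\delta\in(0,1/4]$, and assume
> $$\mathbb E\big(\|w\|^2/\nu\big)^{3^L}\le1+\delta.\tag{3}$$
> There are $n_0$ and $\lambda_0>0$, independent of $s$ and $m$, with the following property. For $n\ge n_0$ and $0<\lambda\le\lambda_0$, there is $c>0$ such that, with high probability,
> $$\sup_{R\in O(S)}\mathcal L(W(t);R\mathcal P_0)\le\sigma^2+3\delta\nu\qquad\text{for all }t\in\big[(1+c/2)T_\alpha,\,(1+c)T_\alpha\big].$$

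The zero predictor has excess risk $\nu$, so $3\delta$ is a relative error. Condition (3) holds for every $\delta$ when the tasks have a fixed norm. In Example 1 with $\epsilon=0$, it holds once $r\ge2\cdot9^L/\delta$, because $\mathbb E(\chi_r^2/r)^J\le e^{J^2/r}$.

The proof, in Appendix B.3, uses positivity. For symmetric weights and long prompts, the prediction is $w^\top x_{n+1}$ times a polynomial in the weights with nonnegative coefficients. Up to signs, the plateau ends near the nonnegative orthant. There, all weights increase until the polynomial is close to one.

### 3.3 Transformers Do Not Generalize Beyond the Span

> **Theorem 3 (Test Risk Outside the Span).** Consider linear regression under Assumption 1, with all training tasks in a subspace $S$. Suppose that $i\notin\mathcal A_i$ for every $i$. Let $\mathcal Q$ be a linear regression test law with task $\tilde w$. There is $c>0$ such that, with high probability, for all $t\le(1+c)T_\alpha$,
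> $$\mathcal L(W(t);\mathcal Q)\ge\sigma^2+\mathbb E\|P_\perp\tilde w\|^2-\alpha^c .$$

Balance is not needed here. Suppose that $S$ has dimension $r$ and $\tilde w$ is a standard Gaussian on an $r$-dimensional subspace whose principal angles with $S$ all equal $\theta$. The bound then tends to $\sigma^2+r\sin^2\theta$, the value that [KXY+25] derived for linear attention and measured in GPT-2. The proof is in Appendix B.4.

### 3.4 Generalization to the Span Is Transient

Let the training task be uniform on the unit sphere of one of $K\ge2$ mutually orthogonal $r$-dimensional subspaces, chosen uniformly. Let $U_1,\dots,U_K$ be their bases and $S$ their span.

> **Theorem 4 (Generalization, Then Specialization).** Consider an unnormalized transformer with $L\ge2$, $\varphi=\tanh$ and $s\ge2(d^2+d)$. Train it by noisy gradient flow on these tasks, with $\sigma>0$. Fix a unit task $\tilde w\in S$ and $\delta\in(0,1/4]$. Take $n$ sufficiently large, then $m$ sufficiently large, then $\lambda>0$ sufficiently small.
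>
> (a) For some $c>0$, with high probability, $\mathcal L\big(W((1+c)T_\alpha);w\big)\le\sigma^2+3\delta$ for every unit $w\in S$.
>
> (b) The same run eventually specializes:
> $$\lim_{\alpha\to0}\ \liminf_{t\to\infty}\ \Pr\left[\mathcal L(W(t);\tilde w)\ge\sigma^2+\frac1K\Big(\sum_{j=1}^K\|U_j^\top\tilde w\|-1\Big)^2-\delta\right]=1 .$$

For a task spread evenly over the subspaces, the final excess risk is at least $(1-K^{-1/2})^2-\delta$. When $K$ is large, this is nearly the excess risk of predicting zero. In particular, Theorem 1 must have a finite time horizon.

The proof is in Appendix B.5. Noisy training eventually approaches the Bayes predictor. That predictor's task estimate lies in the convex hull of the training tasks, however long the prompt is.

## 4 Conclusion and Related Work

We proved that deep softmax transformers generalize to the span of a balanced task distribution, that they do not generalize beyond it, and that this behavior is a phase of training.

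The analysis uses population gradients, continuous time, a fixed embedding, and merged query–key and output–value matrices. We have not quantified how small $\alpha$ must be. We do not know when specialization occurs, or whether it occurs without gradient noise. The final risk for unbalanced mixtures also remains open, as do the cosine and Hermite experiments of [KXY+25].

**Theory of OOD Generalization in ICL.** The span results of [KXY+25] and its sequel [KXY+26] concern one linear attention layer, as does the analysis of distribution shifts in [ZFB24]. Deng et al. [DSLL26] treat feature shifts for one softmax layer with structured weights. To our knowledge, span generalization had not been proved for a multi-layer softmax model trained from random weights. Goddard et al. [GSNS25] asked which prior accounts for the OOD behavior of trained transformers. In our setting, Theorem 1(b) shows that training proceeds as if the prior were averaged over rotations of its span.

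**Symmetry and Small Initialization.** Ahn et al. [ACDS23] used rotation-invariant data to locate near-stationary points of deep linear transformers among isotropic weights. Musat et al. [MPZH26] study invariant training dynamics in reasoning tasks. Our Lemma 6 concerns a symmetry that the data lacks, and its averaging argument is the one behind spherical designs [DGS77]. Approximate invariance from few augmentations was observed experimentally in [SELJ26].

Viewing small initialization as a power iteration is a known technique [SS21]. The plateau of one-layer linear attention is analyzed in [ZSLS25], and pairs of heads with opposite signs appear in [HPCY25]. The fact that softmax attention acts linearly on Gaussian token distributions is used in [CACP25, BB25].

**Transience.** Generalization followed by specialization has been observed in [SCM+23, PAG24, CHFM25]. Cagnetta and Christensen [CC26] explain it in a topic model by comparing the sample complexities of two predictors. Theorem 4 proves both phases along one training run of a softmax transformer.

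## Appendix A: Additional Results

### A.1 Verification of the Examples

Written on $S$, balance means that $\mathbb ER=0$ and $\mathbb E[RXR^\top]=(\operatorname{Tr}X/k)I$ for every matrix $X$.

For Examples 1 and 3, let $R$ permute the columns of $[U_1,\dots,U_K]$ uniformly among the permutations that map blocks to blocks, and then multiply them by independent random signs. The signs remove the mean and the off-diagonal entries. The permutations act transitively, so they average the diagonal.

For Example 2, fix a unit $u\in S$. Let $R=R_wR'$, where $R_wu=w$ and $R'$ is an independent Haar element of the stabilizer of $u$. Then $\mathbb ER=\mathbb E[w]u^\top=0$. With $x_0=u^\top Xu$,
$$\mathbb E[RXR^\top]=\mathbb E\Big[x_0\,ww^\top+\frac{\operatorname{Tr}X-x_0}{k-1}(I-ww^\top)\Big]=\frac{\operatorname{Tr}X}{k}I .$$

It remains to check that $M\ne0$. If $\kappa=0$, then in all the examples $M=(1-\frac1n)\mathbb E[vv^\top]$, where $v=\mathbb E[y_ix_i\mid\text{task and component}]$. This is nonzero unless $v=0$ almost surely.

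In linear regression with any $\kappa\ge0$, both $\mathbb E[y_{n+1}\hat x_{n+1}\mid w]$ and $\mathbb E[\chi\mid w]$ are multiples of $w$, by rotation invariance. The multiples are positive because, given their absolute values, $y_i$ and $w^\top x_i$ agree in sign with probability greater than $1/2$. Hence
$$M=\mathbb E\big[\psi(\|w\|)\,ww^\top\big]\quad\text{for some function }\psi>0.\tag{4}$$

### A.2 Balance Is Necessary

> **Proposition 5.** Consider linear regression with unit tasks and $\kappa=0$, under Assumption 1. Let $S$ be the range of $\Sigma=\mathbb E[ww^\top]$, and suppose that $\Sigma$ is not a multiple of $P_S$. There is $c'>0$ such that, with high probability, at a time $(1+o(1))T_\alpha$, two unit tasks in $S$ have risks that differ by at least $c'$.

*Proof.* We use Lemmas 7 and 9 below. Here $M=(1-\frac1n)\Sigma$ has rank at least two, so $\|M\|_{\rm op}<\|M\|_F$. By (5), a top eigenvector of $-\nabla^2\mathcal L_\lambda(0)$ has $g_1=0$, and its only nonzero blocks are $V_a^{yy}=v_a$ and $Q_a^{xx}=v_aM/\|M\|_F$.

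For small fixed $\rho$, Lemma 9 shows that at a time $(1+o(1))T_\alpha$ the weights are within $O(\rho^2)$ of such a vector of norm $\rho$. Apply (5) to the test law that is uniform on two unit tasks $\pm w$. Its risk is
$$\sigma^2+1-\rho^2\big(1-\tfrac1n\big)\frac{w^\top\Sigma w}{\|\Sigma\|_F}+O(\rho^3).$$
Now compare the top and bottom eigenvectors of $\Sigma$ in $S$. ∎

## Appendix B: Deferred Proofs

Derivatives of $g_W$ with respect to $W$ are bounded by polynomials in $Z$, locally uniformly in $W$. All risks are therefore smooth, and we may differentiate under expectations. From now on, $a$ ranges over all $LH$ heads.

### B.1 Supporting Results

Extend $R\in O(S)$ to tokens by the identity. Define an orthogonal representation $\pi(R)$ on the weights by
$$V_a\mapsto RV_aR^\top,\quad Q_a\mapsto RQ_aR^\top,\quad B_1\mapsto B_1R^\top,\quad B_2\mapsto RB_2,\quad b\mapsto b .$$
Let $\mathcal I$ be its fixed subspace and $\Pi_{\mathcal I}$ the orthogonal projection onto it.

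**Lemma 6 (Gradient at Symmetric Weights).** *Let $\mathcal P$ be balanced with base $\mathcal P_0$, and let $W\in\mathcal I$. Then $\mathcal L(W;R\mathcal P_0)=\mathcal L(W;\mathcal P)$ for every $R\in O(S)$, and*
$$\nabla\mathcal L(W;\mathcal P)=\Pi_{\mathcal I}\nabla\mathcal L(W;\mathcal P_0).$$

*Proof.* By (1), $g_{\pi(R)W}(RZ)=g_W(Z)$. Hence $\mathcal L(W;R\mathcal P_0)=\mathcal L(\pi(R)^{-1}W;\mathcal P_0)$ for all $W$. At $W\in\mathcal I$, this value does not depend on $R$, and the gradient is $\pi(R)\nabla\mathcal L(W;\mathcal P_0)$.

The entries of $\pi(R)$ are polynomials of degree at most two in $R$. By balance, $\mathbb E\pi(R)$ equals the Haar average of $\pi(R)$, which is $\Pi_{\mathcal I}$. ∎

Superscripts $x,y$ denote feature and label blocks. Let $\bar h$ be the mean of the normalized input tokens $\hat h_1,\dots,\hat h_n$. The term of $g_W$ that is linear in $W$ is
$$g_1=\sum_ae^\top V_a\bar h+\sum_{\text{layers}}e^\top B_2\varphi(0).$$

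**Lemma 7 (Hessian at the Origin).** *Under the sign symmetries of Assumption 1, $\nabla\mathcal L(0)=0$ and*
$$-W^\top\nabla^2\mathcal L(0)W=4\sum_a\Big(V_a^{yy}\langle Q_a^{xx},M\rangle+(Q_a^{xy})^\top M(V_a^{yx})^\top\Big)-2\,\mathbb Eg_1^2.\tag{5}$$
*The top eigenvalue of $-\nabla^2\mathcal L(0)$ is $2\|M\|_F$.*

*Proof.* Write $y=y_{n+1}$. The prediction vanishes at $W=0$, so
$$\mathcal L(W)=\mathbb Ey^2-2\mathbb E[yg_W]+\mathbb Eg_1^2+O(\|W\|^3).$$

If all $Q_a$ and $B_1$ vanish, then $g_W$ does not depend on $x_{n+1}$, and negating the query pair gives $\mathbb E[yg_W]=0$. If all $V_a$ vanish, then $g_W$ depends only on $x_{n+1}$, and negating the labels gives $\mathbb E[yg_W]=0$. So every Taylor monomial of $\mathbb E[yg_W]$ contains an entry of some $V_a$, together with an entry of some $Q_{a'}$ or $B_1$.

A matrix $B_1$ has no effect when its $B_2$ is zero, and $Q_{a'}$ has none when $V_{a'}=0$. Up to degree two, only products of $V_a$ and $Q_a$ from the same head remain. Expanding the softmax, these contribute
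$$\mathbb E\big[y\,\hat h_{n+1}^\top Q_a\hat CV_a^\top e\big],$$
where $\hat C$ is the empirical covariance of $\hat h_1,\dots,\hat h_n$.

Negating the query pair shows that only the feature part of $\hat h_{n+1}$ contributes. Negating the labels leaves only the entries of $\hat C$ with exactly one label index. Negating all context pairs removes the label–position entries. Only $\chi$ is left, which gives (5).

The right side of (5) is at most $2\|M\|_F\|W\|^2$. Equality holds for two heads with $V_1=-V_2=ee^\top/2$ and $Q_1^{xx}=-Q_2^{xx}=M/(2\|M\|_F)$, all other entries being zero, because then $g_1=0$. ∎

The next two lemmas concern (2) with any smooth objective $U(W)\ge\frac\lambda2\|W\|^2$ in place of $\mathcal L_\lambda$. We assume that $\nabla U(0)=0$ and that $A=-\nabla^2U(0)$ has top eigenvalue $\mu>0$, and we set $T_\alpha=\log(1/\alpha)/\mu$.

We work on the event $\sup_{t\le2T_\alpha}\|\zeta(t)\|\le\alpha\log(1/\alpha)$, which has high probability. The symbol $\lesssim$ hides constants and powers of $\log(1/\alpha)$.

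We use Grönwall's inequality in the following form. Suppose that $x=z+\int_0^t(Jx+f)$, where $J(t)$ is symmetric and $J(t)\preceq j(t)I$. Differentiating $\|x-z\|$ gives
$$\|x(t)\|\le\|z(t)\|+\int_0^te^{\int_{t'}^tj}\,\big(\|Jz\|+\|f\|\big)(t')\,dt'.\tag{6}$$

**Lemma 8 (Tracking an Invariant Subspace).** *The following hold for small $\alpha$.*

*(i) On $[0,2T_\alpha]$, $W$ stays in a ball independent of $\alpha$, and $U(W(t))\le U(W(t'))+o(1)$ uniformly over $t'\le t$.*

*(ii) For fixed $c\in(0,1)$ and $t\le(1-c)T_\alpha$, we have $\|W(t)\|\lesssim\alpha e^{\mu t}$.*

*(iii) Let $\mathcal V$ be a subspace with projection $\Pi$. Suppose that $\nabla U(\mathcal V)\subseteq\mathcal V$ and that $A\preceq\mu'I$ on $\mathcal V^\perp$, where $0\le\mu'<\mu$. Let $u=\Pi\zeta-\int_0^t\nabla U(u)$, a process in $\mathcal V$. Then, for some $c>0$,*
$$\|W(t)-u(t)\|\le\alpha^{2c}\qquad\text{for all }t\le(1+c)T_\alpha .$$

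*Proof.* (i) Put $x=W-\zeta$, so that $x(0)=0$. While $x$ lies in a fixed ball, $\dot x=-\nabla U(x)+f$ with $\|f\|\lesssim\alpha$. Thus $\frac d{dt}U(x)\le\|f\|^2/4$. Since $U(x)\ge\frac\lambda2\|x\|^2$, the path cannot leave the ball of radius $\sqrt{2U(0)/\lambda}+1$ by time $2T_\alpha$. Both claims follow.

(ii) While $\|W\|\le\alpha^{c/2}$, apply (6) with $J=-\int_0^1\nabla^2U(qW)\,dq$ and $j=\mu+O(\alpha^{c/2})$. This gives $\|W(t)\|\lesssim\alpha e^{\mu t}\le\alpha^c$, so the threshold $\alpha^{c/2}$ is not reached.

(iii) Parts (i) and (ii) also apply to $u$. Let $\Lambda$ bound $\|\nabla^2U\|$ on the ball in (i), and set
$$t_0=(1-c)T_\alpha,\qquad \gamma=1-\mu'/\mu,\qquad c_1=2c\Lambda/\mu .$$
Before $t_0$, the Hessians below equal $-A+O(\alpha^{c/2})$. Between $t_0$ and $(1+c)T_\alpha$, the exponential in (6) contributes at most $\alpha^{-c_1}$.

Write $W=p+z$ with $p=\Pi W$. Since $\nabla U(p)\in\mathcal V$,
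$$(I-\Pi)\nabla U(W)=\int_0^1(I-\Pi)\nabla^2U(p+qz)\,z\,dq .$$
Applying (6) on $\mathcal V^\perp$ gives
$$\|z(t)\|\lesssim\alpha^{1-c_1}e^{\mu'\min(t,t_0)}\le\alpha^{\gamma-c_1}.$$

The symmetric matrix $\nabla^2U(p)$ preserves $\mathcal V$, and hence also $\mathcal V^\perp$. Therefore $\Pi\nabla U(W)=\nabla U(p)+O(\|z\|^2)$. The noise cancels in $p-u$, and (6) gives
$$\|p-u\|\lesssim\alpha^{2-3c_1}\max_{t'\le t_0}e^{\mu(t_0-t')+2\mu't'}\le\alpha^{-3c_1}\max(\alpha,\alpha^{2\gamma})\le\alpha^{\gamma-3c_1}.$$
Choose $c$ so small that $\gamma-3c_1>2c$. ∎

**Lemma 9 (Leaving the Plateau).** *Let $A_*$ be symmetric, with top eigenvalue $\mu_*>0$, top eigenspace $E$, and gap $\Delta>0$ to its other eigenvalues. Let $0<\varepsilon\le\min(\Delta,\mu_*)/20$.*

*(i) Suppose that a path satisfies $\|\dot x-A_*x\|\le2\varepsilon\|x\|$ and starts at a nonzero point of the cone $\|x-P_Ex\|\le(8\varepsilon/\Delta)\|P_Ex\|$. Then it stays in the cone, and $\|P_Ex\|$ grows at exponential rate at least $\mu_*-4\varepsilon$.*

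*(ii) Suppose that $\|\nabla U(W)+A_*W\|\le\varepsilon\|W\|$ for $\|W\|\le2\rho$. Then, with high probability, $W$ reaches norm $\rho$ at a time $(1+o(1))T_\alpha$, at distance at most $9\varepsilon\rho/\Delta$ from $E$.*

*Proof.* (i) The ratio $q=\|x-P_Ex\|/\|P_Ex\|$ satisfies $\dot q\le-\Delta q+2\varepsilon(1+q)^2$. This is negative at $q=8\varepsilon/\Delta<1$. Inside the cone, $\|x\|\le2\|P_Ex\|$, which gives the growth rate.

(ii) Fix a small $c>0$ and put $t_0=(1-c)T_\alpha$. The linearized process is
$$X(t)=\alpha e^{At}\xi+\alpha\tau\int_0^te^{A(t-t')}d\beta(t').$$
Lemma 8(ii) and (6) give $\|W(t_0)-X(t_0)\|\lesssim\alpha^{2c}$.

In an eigenbasis of $A$, the coordinates of $X(t_0)$ are centered Gaussians. Their standard deviations are of order $\alpha^c$ in the top eigenspace, and smaller by a power of $\alpha$ elsewhere. So, with high probability, $W(t_0)$ has norm $\alpha^{c+o(1)}$ and makes an angle $o(1)$ with the top eigenspace of $A$.

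The hypothesis implies $\|A-A_*\|_{\rm op}\le\varepsilon$. A unit top eigenvector $v$ of $A$ satisfies $(\mu I-A_*)v=(A-A_*)v$, and hence $\|v-P_Ev\|\le\varepsilon/(\Delta-\varepsilon)$. Thus $x=W-\zeta$ lies in the cone at time $t_0$.

Since $\|\zeta\|\lesssim\alpha$ is negligible compared with $\|x\|$, part (i) applies until $\|W\|=\rho$. The growth rate is at least $\mu/2$, so this takes a further time at most $(2c+o(1))T_\alpha$. As $c$ was arbitrary, the claim follows. ∎

### B.2 Proof of Theorem 1

By Lemma 6, $\nabla\mathcal L_\lambda$ maps $\mathcal I$ into itself. We check the spectral gap needed for Lemma 8(iii).

Let $M_0$ be the matrix $M$ of the base. Then $M=\mathbb E[RM_0R^\top]$, so $P_SMP_S=m_0P_S$ for a scalar with $|m_0|\le\|M\|_F/\sqrt k$. If $W\perp\mathcal I$, then $V_a^{yy}=0$, and the vectors $Q_a^{xy}$ and $(V_a^{yx})^\top$ lie in $S$. The right side of (5) is then at most $2|m_0|\|W\|^2$. We may therefore take
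$$\mu'=\max\big(0,\ 2\|M\|_F/\sqrt k-\lambda\big)<\mu .$$

Lemma 8(iii) gives $u(t)\in\mathcal I$ with $\|W(t)-u(t)\|\le\alpha^{2c}$. At $u(t)$, all the risks in (a) are equal by Lemma 6. They are Lipschitz on bounded sets, uniformly in $R$. This proves (a).

The law $\overline{\mathcal P}$ also satisfies Assumption 1. It has the same base and the same $M$, and by Lemma 6 it has the same gradient on $\mathcal I$. Hence $\overline W$ tracks the same process $u$, which proves (b).

For (c), apply Lemma 9(ii) with $A_*=A$, a small fixed $\rho$, and $\varepsilon=O(\rho)$. At the exit time,
$$\mathcal L_\lambda(W)=\mathcal L(0)-\mu\rho^2/2+O(\rho^3).$$
By Lemma 8(i), this decrease persists up to $o(1)$. ∎

### B.3 Proof of Theorem 2

**Reduction to attention.** Let $\mathcal V_0$ consist of the weights whose MLPs vanish and whose $V_a,Q_a$ are supported on the feature and label coordinates. At such weights, the last $s$ token coordinates are zero and are never read. Since $\varphi(0)=0$, changing any single entry outside $\mathcal V_0$ leaves the prediction unchanged. So the gradient preserves $\mathcal V_0$.

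The form (5) is nonpositive on $\mathcal V_0^\perp$. By Lemma 8(iii), $W$ tracks the process $u$ given by (2) on $\mathcal V_0$. This process does not depend on $s$ or $m$.

By Lemma 10, the training risk on $\mathcal V_0$ converges in $C^2$ on bounded sets to a polynomial $\mathcal L_\infty$. Here $M=(1-\frac1n)\nu P_S/k$ and $\mathbb Eg_1^2=O(1/n)$. By (5), the matrix $A_\infty=-\nabla^2\mathcal L_\infty(0)$ has top eigenvalue $\mu_\infty=2\nu/\sqrt k$, with eigenspace
$$E=\big\{V_a=v_aee^\top,\ Q_a=v_aP_S/\sqrt k\ :\ v_a\in\mathbb R\big\}.$$

**Positivity.** Let $\mathcal V_1\supseteq E$ consist of the weights
$$V_a=v_a^xP_S/\sqrt k+v_a^yee^\top,\qquad Q_a=q_a^xP_S/\sqrt k+q_a^yee^\top .$$
These coefficients are orthonormal coordinates on $\mathcal V_1$.

The gradient of $\mathcal L_\infty$ preserves $\mathcal V_1$. Indeed, it lies in $\mathcal I$ by Lemma 6. Its entries with exactly one index in $S^\perp$ vanish by reflecting $S^\perp$. Weights with both indices in $S^\perp$ do not affect the prediction, because the covariances in (8) stay block diagonal.

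For weights in $\mathcal V_1$, recursion (8) preserves the plane spanned by $w$ and $e$, and its orthogonal complement. On that plane, the input covariance is
$$\begin{pmatrix}1&\|w\|\\ \|w\|&\|w\|^2+\sigma^2\end{pmatrix}.$$
The recursion only adds and multiplies, and it has degree at most $(3^L-1)/2$ in this matrix. Its off-diagonal entries are odd in $\|w\|$. The prediction is therefore
$$\sum_jF_j(W)\big(\|w\|^2/\nu\big)^j\;w^\top x_{n+1},\qquad 0\le 2j\le3^L-1,$$
where the $F_j$ are polynomials with nonnegative coefficients that vanish at $0$. The polynomial $F_0$ contains the term $G=\sum_av_a^yq_a^x/\sqrt k$.

Put $F=\sum_jF_j$ and $m_j=\mathbb E(\|w\|^2/\nu)^j$. By (3) and Jensen's inequality, $1\le m_j\le1+\delta$ for $1\le j\le3^L$. On $\mathcal V_1$,
$$\mathcal L_\infty=\sigma^2+\nu\Big(1-2\sum_jm_{j+1}F_j+\sum_{i,j}m_{i+j+1}F_iF_j\Big).\tag{7}$$
Thus $-\nabla\mathcal L_\infty=2\nu\sum_j\omega_j\nabla F_j$, where $\omega_j=m_{j+1}-\sum_im_{i+j+1}F_i$.

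Suppose that all coordinates are nonnegative and $F\le1-2\delta$. Then $\omega_j\ge1-(1+\delta)(1-2\delta)\ge\delta$. Under the gradient flow of $\mathcal L_\infty$, every coordinate is then nondecreasing, and
$$\dot G\ge\frac{2\nu\delta}{k}\sum_a\big((v_a^y)^2+(q_a^x)^2\big)\ge2\mu_\infty\delta\,G .$$
When $F=1-2\delta$, equation (7) gives
$$\mathcal L_\infty\le\sigma^2+\nu\big((1-F)^2+\delta F^2\big)\le\sigma^2+2\delta\nu .$$

**A reference trajectory.** Let $X(t)$ be the gradient flow of $\mathcal L_\infty$ from a point of $E$ with norm $\rho$. Negating both matrices of a head preserves $\mathcal L_\infty$, so in analyzing $X$ we may assume that its coordinates are nonnegative.

By Lemma 9(i), we can fix a small $\rho_0$ such that the following hold for all $\rho<\rho_0$.

- On the ball of radius $2\rho_0$, we have $-\nabla^2\mathcal L_\infty\preceq1.1\mu_\infty I$, and $F<1/2$ on its intersection with $\mathcal V_1$.
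- $X$ reaches norm $\rho_0$ within time $\log(\rho_0/\rho)/(0.9\mu_\infty)$.
- At that time, $G\ge\rho_0^2/(4\sqrt k)$.

Since $G\le F$ and $G$ grows exponentially, $X$ reaches $F=1-2\delta$ within a further time $T_0$ that is independent of $\rho$. The integral of $\|\dot X\|^2$ is at most the initial loss. So, until then, $X$ and its $\rho_0$-neighborhood stay in a ball $\mathcal B$ that is also independent of $\rho$.

**Comparison.** Given a small $\rho$, choose $n_0$ and $\lambda_0$ so that $\mathcal L_\lambda$ and $\mathcal L_\infty$ are within $\rho^2$ in $C^2(\mathcal B)$. Both have zero gradient at the origin. Lemma 9(ii) thus applies to $u$, with $A_*=A_\infty$ and $\varepsilon=O(\rho)$.

At a time $(1+o(1))T_\alpha$, the process $u$ is therefore within $O(\rho^2)$ of a point of $E$ with norm $\rho$. Start $X$ at that point. As long as the two paths are within $\rho_0$ of each other, (6) bounds their distance by
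$$O\big(\rho^2\cdot\rho^{-1.1/0.9}\big)=O(\rho^{7/9}).$$
For small $\rho$, this bound therefore holds until $X$ reaches $F=1-2\delta$. At that time, $\mathcal L_\lambda(u)\le\sigma^2+2.5\,\delta\nu$, again for small $\rho$.

The additional time does not depend on $\alpha$, so this happens before $(1+c/2)T_\alpha$. By Lemma 8(i), the bound persists up to $o(1)$. It transfers from $u$ to $W$ by Lemma 8(iii), and to every $R\mathcal P_0$ by Theorem 1(a). ∎

### B.4 Proof of Theorem 3

Let $P$ project tokens onto the orthogonal complement of $S^\perp$, and define
$$\mathcal V=\{W:\ V_a=PV_aP,\ \ Q_a=PQ_aP,\ \ B_1=B_1P,\ \ B_2=PB_2\}.$$
Put $o_i=P_\perp x_i$. For $W\in\mathcal V$, the $S^\perp$ part of token $i$ equals $o_i$ in every layer. The remaining coordinates depend on the $o_i$ only through their norms.

We claim that the gradient preserves $\mathcal V$. Perturb one matrix in a direction orthogonal to $\mathcal V$, and let $\dot h_i$ be the first variation of the output of its sublayer. The rest of the network is a smooth function of the $Ph_i$ and the $\|P_\perp h_i\|^2$. So the squared error has first variation
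$$\sum_i\big(a_i^\top P\dot h_i+a_i'\,o_i^\top\dot h_i\big),$$
where $a_i,a_i'$ depend on $o_1,\dots,o_{n+1}$ only through their norms.

By (1), this is a sum of terms of two kinds, with coefficients of the same type. A term is either linear in one $o_i$, or bilinear in $o_i$ and $o_j$ with $j\in\mathcal A_i$. The second kind arises only from the $S^\perp\times S^\perp$ blocks of $V_a$ and $Q_a$, and it has $j\ne i$. The training tasks lie in $S$, so negating a single $o_i$ preserves the training law. Every term thus has mean zero, which proves the claim.

By (4), $M=P_SMP_S$, so (5) is nonpositive on $\mathcal V^\perp$. Lemma 8(iii) gives $u(t)\in\mathcal V$ within $\alpha^{2c}$ of $W(t)$.

Under $\mathcal Q$, the error of $g_{u(t)}$ is $\tilde w^\top o_{n+1}$ plus a term that is even in $o_{n+1}$, plus the independent noise $\eta_{n+1}$. These three terms are orthogonal in $L^2$. Hence
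$$\mathcal L(u(t);\mathcal Q)\ge\sigma^2+\mathbb E\|P_\perp\tilde w\|^2 .$$
The risk is Lipschitz on bounded sets, which completes the proof. ∎

### B.5 Proof of Theorem 4

Part (a) is Theorem 2 applied to Example 2. For (b), we use two classical results.

- One-hidden-layer $\tanh$ networks are dense in $L^2$ of any finite measure on a Euclidean space [Hor91, Theorem 1].
- If $U$ is smooth and $e^{-2U/\alpha^2}$ is integrable, the diffusion $dW=-\nabla U\,dt+\alpha\,d\beta$ does not explode. From any start, its law converges on every Borel set to the probability measure with density proportional to $e^{-2U/\alpha^2}$. These facts follow from the volume test [Gri09, Theorem 11.8] and Doob's theorem [DZ96, Theorem 4.2.1].

**The Bayes predictor fails.** The Bayes predictor is $g_B=\hat w^\top x_{n+1}$, where $\hat w$ is the posterior mean of the task. Every training task satisfies $\sum_j\|U_j^\top w\|=1$, so $\sum_j\|U_j^\top\hat w\|\le1$ by convexity. Consequently,
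$$0\le\sum_j\|U_j^\top\tilde w\|-1\le\sum_j\|U_j^\top(\tilde w-\hat w)\|\le\sqrt K\,\|\tilde w-\hat w\| .$$
The risk of $g_B$ on $\tilde w$ is therefore at least
$$r_*=\sigma^2+\frac1K\Big(\sum_j\|U_j^\top\tilde w\|-1\Big)^2 .$$

**Nearly optimal predictors fail.** Let $\mathcal L_B$ be the training risk of $g_B$. A predictor $g$ has training risk $\mathcal L_B+\|g-g_B\|_{L^2(\mathcal P)}^2$. We claim that, for some $\varepsilon>0$, training risk at most $\mathcal L_B+3\varepsilon$ forces risk at least $r_*-\delta$ on $\tilde w$.

Otherwise, a sequence of predictors with test risk below $r_*-\delta$ converges to $g_B$ in $L^2(\mathcal P)$. Since $\sigma>0$, the observed part of a training prompt has an everywhere positive Lebesgue density. A subsequence therefore converges Lebesgue almost everywhere. The test law also has a density, so Fatou's lemma gives a contradiction.

**The transformer can be nearly optimal.** The predictor $g_B$ is a square-integrable function of $x_{n+1}$ and the statistic
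$$\frac1n\sum_{j=1}^n\big(x_jx_j^\top,\ x_jy_j\big)\in\mathbb R^{d^2+d}.$$
Approximate this function in $L^2$ by a $\tanh$ network, which is Lipschitz. Use that network as the second MLP, writing to the label coordinate.

Let the first MLP write an $L^2$ approximation of $(x_jx_j^\top,x_jy_j)$ to one block of spare coordinates. Let a second-layer head with $Q=0$ average that block into a second block, which the second MLP reads. Set all other weights to zero. For large $m$, this gives weights $W^\circ$ with $\mathcal L(W^\circ)\le\mathcal L_B+\varepsilon$.

**Noisy training becomes nearly optimal.** Take $\lambda$ so small that $\frac\lambda2\|W^\circ\|^2\le\varepsilon$. Then $\min\mathcal L_\lambda\le\mathcal L_B+2\varepsilon$. As $t\to\infty$, the law of $W(t)$ converges to the measure with density proportional to $e^{-2\mathcal L_\lambda/\alpha^2}$.

Since $\mathcal L_\lambda$ is continuous and at least $\frac\lambda2\|W\|^2$, the mass that this measure gives to $\{\mathcal L_\lambda\le\min\mathcal L_\lambda+\varepsilon\}$ tends to one as $\alpha\to0$. On that set, the training risk is at most $\mathcal L_B+3\varepsilon$. ∎

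### B.6 Auxiliary Result: The Long-Prompt Limit

**Lemma 10.** *Consider linear regression and an unnormalized transformer whose MLP weights vanish. Let $z_i$ be the input tokens, and let $\Gamma$ be the covariance of a context token given $w$. Define $\Phi_0=I$ and*
$$\Phi_\ell=\Big(I+\sum_{a\in\text{layer }\ell}V_a\,\Phi_{\ell-1}\Gamma\Phi_{\ell-1}^\top\,Q_a^\top\Big)\Phi_{\ell-1}.\tag{8}$$
*As $n\to\infty$, the risk converges in $C^2$ on bounded sets of weights to $\mathcal L_\infty=\mathbb E(y_{n+1}-e^\top\Phi_Lz_{n+1})^2$.*

*Proof.* Write $\langle z\rangle=1+\|z\|$. Choose $D=C(1+\|w\|)\ge1$ so that $Y_n=\frac1n\sum_{j\le n}e^{\langle z_j\rangle^2/D^2}$ satisfies $\mathbb E[Y_n\mid w]\le3/2$. Put $D_n=D\sqrt{\max(1,\log_2Y_n)}$. By Jensen's inequality,
$$\frac1n\sum_{j\le n}e^{\langle z_j\rangle^2/D_n^2}\le2.\tag{9}$$
The corresponding average over any $\mathcal A_i$ is at most $4$. Every moment of $D_n$ is bounded uniformly in $n$. Almost surely, $D_n=D$ for all large $n$.

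**Softmax moments.** Let $p_j\propto e^{l_j}$ on $\mathcal A_i$, where $|l_j|\le\Lambda\langle z_j\rangle$ and $\Lambda\ge1$. We claim that
$$\sum_jp_j\langle z_j\rangle^q\le C_q(\Lambda D_n^2)^q.\tag{10}$$
By (9), the average of $\langle z_j\rangle$ over $\mathcal A_i$ is at most $2D_n$. Jensen's inequality in the denominator then gives $p_j\le|\mathcal A_i|^{-1}e^{\Lambda(\langle z_j\rangle+2D_n)}$.

If $\langle z_j\rangle\ge4\Lambda D_n^2$, this exponent is at most $\langle z_j\rangle^2/(2D_n^2)$. By (9), such terms contribute at most $C_qD_n^q$. The remaining terms contribute at most $(4\Lambda D_n^2)^q$. This proves (10).

**Uniform derivative bounds.** Fix a bounded set of weights. By induction over the layers, (10) with $q=1$ gives $\|h_i\|\le CD_n^C\langle z_i\rangle$.

A derivative of a softmax average is a polynomial in softmax averages of products of the values, their derivatives, and derivatives of the scores. A second induction using (10) therefore bounds the first three weight derivatives of $h_i$ by $CD_n^C\langle z_i\rangle^C$. The constants do not depend on $n$. So the risks are bounded in $C^3$ uniformly in $n$, and the squared errors are uniformly integrable.

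**Pointwise convergence.** Fix the weights. We show by induction on $\ell$ that, almost surely and for every $\rho$, the tokens after layer $\ell$ satisfy
$$\max_{i:\ \|z_i\|\le\rho}\|h_i-\Phi_\ell z_i\|\to0 .$$
Divide the numerator and denominator of a softmax average by $n$. For $\|z_i\|\le\rho$ and large $n$, their $j$-th summands are bounded by $\frac Cn\langle z_j\rangle e^{C\langle z_j\rangle}$, where $C$ may depend on $\rho$ and $w$. By (9), the terms with $\|z_j\|>\rho'$ are negligible as $\rho'\to\infty$, uniformly in $n$.

In the other terms, the induction hypothesis lets us replace each token by $\Phi_{\ell-1}z_j$. Including or omitting $j=i$ changes the sums by $O(1/n)$. The law of large numbers, uniformly over $\|z_i\|\le\rho$, then replaces the sums by Gaussian expectations. For $h\sim\mathcal N(0,\Gamma')$,
$$\frac{\mathbb E[h\,e^{v^\top h}]}{\mathbb E[e^{v^\top h}]}=\Gamma'v .$$
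Taking $v=Q_a^\top h_i$ and $\Gamma'=\Phi_{\ell-1}\Gamma\Phi_{\ell-1}^\top$ gives (8).

Uniform integrability now gives pointwise convergence of the risks. The $C^3$ bound and the Arzelà–Ascoli theorem upgrade this to $C^2$ convergence on bounded sets. ∎
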